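# A Lipschitz Lyapunov function for descent methods with errors in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many conjugate gradient methods are designed so that the search direction satisfies the sufficient descent condition and lies in a trust region. For every continuously differentiable convex function on $\mathbb R^n$ that has a minimizer, we construct one Lyapunov function for all such methods with given constants. It is Lipschitz continuous with a constant independent of the objective, and every Armijo step decreases it by at least the length of the step. This has the following consequences. (i) With the Wolfe–Powell line search, the iterates converge to a minimizer under arbitrary summable perturbations, and the distance travelled is bounded linearly by the initial distance to the solution set and the total perturbation. (ii) Let the gradient be Lipschitz continuous, let the directions carry martingale noise of bounded variance, and let the steplengths be deterministic and nonincreasing with divergent sum. Then $\sum\alpha_k^{3/2}<\infty$ implies almost sure convergence, and whenever this series diverges there is a divergent example in the plane. (iii) Almost everywhere outside the solution set, the gradient is within any prescribed angle of the gradient of a Lipschitz function of slope at least one. No uniform convexity, Kurdyka–Łojasiewicz inequality or bounded level set is assumed. The constants obtained grow very fast with $n$.

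*MSC:* 65K05, 90C25, 62L20

*Keywords:* Sufficient descent; Trust region property; Conjugate gradient method; Lyapunov function; Summable errors; Stochastic approximation

## 1. Introduction

A line search method generates points by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\ldots,\tag{1.1}$$

in order to solve

$$\min_{x\in\mathbb R^n}f(x).\tag{1.2}$$

We write $g=\nabla f$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. The norm is Euclidean, and $S$ is the set of minimizers. The steplength is commonly chosen by the weak Wolfe–Powell (WWP) conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$

where $0<\delta<\sigma<1$. Inequality (1.3) is the Armijo condition.

Sufficient descent is central to the theory of conjugate gradient methods [1,2]. Yuan, Lu and Wei [3] modified the Polak–Ribière–Polyak (PRP) formula so that, whatever the steplengths, the direction has both the sufficient descent property and the trust region property:

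$$g_k^Td_k\le-c\|g_k\|^2,\qquad\|d_k\|\le c_1\|g_k\|,\qquad0<c\le c_1.\tag{1.5}$$

They deduced that $g_k\to0$ when $f$ is bounded below and has a Lipschitz gradient, and that $x_k$ converges linearly when $f$ is twice continuously differentiable and uniformly convex. Their derivation of (1.5) is purely algebraic, so it survives when the iterates are displaced or the gradients are inexact. It is much less clear whether convergence survives. Three lines of earlier work bear on this.

First, for convex $f$ and $d_k=-g_k$ with suitable steplengths, the distance to each minimizer is almost decreasing. Since this distance is a Lipschitz function, the iterates converge even under summable errors, or under martingale noise with $\sum\alpha_k^2<\infty$ [4–6]. The argument extends to variable metrics whose changes satisfy a summability condition [7], but not to (1.5). For directions of type (1.5) with errors, Bertsekas and Tsitsiklis [8] proved convergence of the gradients, but not of the iterates.

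Second, descent sequences converge under the Kurdyka–Łojasiewicz (KL) inequality [9,10], which provides a Lyapunov function $\varphi\circ f$ of slope at least one. Stochastic versions appear in [11–13], and the range $\alpha_k=k^{-a}$, $2/3<a\le1$, occurs in [12,13]. However, a smooth convex function need not satisfy the KL inequality [14], and steepest descent with exact line search need not converge on such a function [15]. Even when $\varphi$ exists, $\varphi\circ f$ may fail to be Lipschitz, so it does not control the effect of small errors linearly.

Third, bounded self-contracted curves have finite length [16–18]. This covers gradient curves of convex functions and exact projections onto nested convex sets [19]; relaxations are studied in [20]. But a length bound for unperturbed sequences does not settle the perturbed case. An error can raise $f$, so the sublevel sets visited no longer decrease, and restarting the bound after each error multiplies the constants.

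This leads to the following question. Does every convex function with a minimizer admit a *Lipschitz* Lyapunov function common to all steps satisfying (1.3) and (1.5)? We show that it does. There are a constant $A$, depending only on $n$ and $\delta c/c_1$, and an $A$-Lipschitz function $V$, comparable to $\operatorname{dist}(\cdot,S)$, such that

$$V(x_k+\alpha_kd_k)\le V(x_k)-\alpha_k\|d_k\|$$

for every such step. As a result, the whole class (1.5) tolerates summable errors, as the gradient method does. Under martingale noise the class behaves differently: for Lipschitz gradients and nonincreasing steplengths with divergent sum, the exact condition is $\sum\alpha_k^{3/2}<\infty$ instead of $\sum\alpha_k^2<\infty$.

Section 2 states the algorithms. Section 3 constructs $V$ and proves the convergence results, including one for nonsmooth convex functions. Section 4 gives examples showing the limits of these results, and Section 5 concludes.

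## 2. Algorithm

We first recall the direction of [3], written for arbitrary input vectors $\tilde g_k$. Ordinarily $\tilde g_k=g_k$. Fix $\mu_1>4$ and $\mu_2>1$, and put

$$d_0=-\tilde g_0,\qquad d_{k+1}=-\tilde g_{k+1}+\beta_kd_k.\tag{2.1}$$

If $\tilde g_k$ or $\tilde g_{k+1}$ vanishes, let $\beta_k=0$. Otherwise, the PRP value $\tilde g_{k+1}^T(\tilde g_{k+1}-\tilde g_k)/\|\tilde g_k\|^2$ is used when its modulus is at most $\|\tilde g_{k+1}\|/(\mu_2\max\{\|\tilde g_k\|,\|d_k\|\})$. In the remaining case,

$$\beta_k=\frac{\tilde g_{k+1}^T\big(\tilde g_{k+1}-\frac{\|\tilde g_{k+1}\|}{\|\tilde g_k\|}\tilde g_k\big)}{\mu_1\max\{\|\tilde g_k\|\|\tilde g_{k+1}\|,\ |s_k^T(\tilde g_{k+1}-\tilde g_k)|\}}.\tag{2.2}$$

The two algorithms below may use this direction or any other that satisfies (1.5).

**Algorithm 1** (line search with perturbations).

Step 0: Choose $x_0\in\mathbb R^n$ and set $k:=0$.

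Step 1: Choose $d_k$ satisfying (1.5).

Step 2: Find $\alpha_k>0$ satisfying (1.3) and (1.4).

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k+e_k$, where $e_k\in\mathbb R^n$ is a perturbation.

Step 4: Set $k:=k+1$ and go to Step 1.

**Algorithm 2** (prescribed steplengths with errors). Given $\alpha_k>0$, proceed as in Algorithm 1, but replace Steps 2 and 3 by

$$x_{k+1}=x_k+\alpha_k(d_k+\xi_k),\qquad\xi_k\in\mathbb R^n.\tag{2.3}$$

**Remark.** (i) The perturbations may depend on the whole history and may increase $f$. They can represent computational errors, or deliberate moves as in superiorization [21].

(ii) Condition (1.5) holds for $d_k=-H_kg_k$ whenever $H_k$ is symmetric with eigenvalues in $[c,c_1]$. No relation between $H_k$ and $H_{k+1}$ is required.

(iii) Algorithm 2 includes the preconditioned stochastic gradient method $x_{k+1}=x_k-\alpha_kH_k\tilde g_k$, with $\xi_k=-H_k(\tilde g_k-g_k)$. This error has conditional mean zero if $\tilde g_k$ is unbiased and $H_k$ is chosen before $\tilde g_k$ is sampled.

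## 3. Properties and convergence analysis

Part (i) of the first lemma is [3, Lemma 3.1] with adjusted constants. We include its proof because we need it for inexact gradients.

**Lemma 3.1.** *(i) Let $\kappa=\max\{4/\mu_1,1/\mu_2\}$. The directions (2.1) satisfy (1.5), with $\tilde g_k$ in place of $g_k$, for $c=1-\kappa$ and $c_1=1+\kappa$.*

*(ii) If two vectors $g,d$ satisfy (1.5), then $d=-Hg$ for a matrix $H$ with $\|H\|\le c_1$ and $v^THv\ge c\|v\|^2$ for all $v$.*

**Proof.** (i) It suffices to show $\|d_k+\tilde g_k\|\le\kappa\|\tilde g_k\|$. This is clear for $k=0$. If it holds for $k$, then $\|d_k\|\le2\|\tilde g_k\|$. In the PRP case, $|\beta_k|\|d_k\|\le\|\tilde g_{k+1}\|/\mu_2$. In case (2.2), $|\beta_k|\le2\|\tilde g_{k+1}\|/(\mu_1\|\tilde g_k\|)$, so $|\beta_k|\|d_k\|\le4\|\tilde g_{k+1}\|/\mu_1$.

(ii) If $g=0$, take $H=cI$. Otherwise write $-d=ag+bJg$, where $J$ is a rotation by a right angle on the plane of $g$ and $d$ and vanishes on its orthogonal complement. Take $b=0$ and $J=0$ if the vectors are parallel. Then $a\ge c$ and $a^2+b^2\le c_1^2$. Since $J$ is skew-symmetric, $H=aI+bJ$ has the required properties. □

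**Assumption 3.1.** (i) The function $f$ is convex and continuously differentiable, and $S\ne\emptyset$.

(ii) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.

For $0<\rho\le1$, call a pair $(x,y)$ a *$\rho$-step* of $f$ if

$$\|x-z\|\ge\rho\|x-y\|\quad\text{whenever }f(z)\le f(y).\tag{3.1}$$

**Lemma 3.2.** *Let Assumption 3.1(i) hold. If $g(x)\ne0$ and $f(x)-f(y)\ge\rho\|g(x)\|\|x-y\|$, then $(x,y)$ is a $\rho$-step. In particular, (1.3) and (1.5) imply that $(x_k,x_k+\alpha_kd_k)$ is a $(\delta c/c_1)$-step.*

**Proof.** If $f(z)\le f(y)$, convexity gives $\|g(x)\|\|x-z\|\ge f(x)-f(z)\ge f(x)-f(y)$. This proves the first assertion. Conditions (1.3) and (1.5) give a decrease of at least $(\delta c/c_1)\|g_k\|\|\alpha_kd_k\|$. If $g_k=0$, then $d_k=0$ and (3.1) is trivial. □

The construction of $V$ rests on two lemmas. The first is modelled on polyhedral sublevel sets with $M$ fixed normals. There, $r$ is a level, $b_j$ is the level of the $j$th point, and $F_v^j(r)$ is the amount by which this point violates the $v$th inequality at level $r$. The levels $b_j$ may move in either direction.

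**Lemma 3.3.** *Let $M\ge1$ be an integer, $0<\gamma\le1$ and $\omega=3M/\gamma$. For $j=0,\ldots,J$, let $F_1^j,\ldots,F_M^j$ be continuous nonincreasing functions on $[0,R]$, and let $b_j\in[0,R]$ satisfy $F_v^j(b_j)\le0$ for all $v$. Let $\lambda_0,\ldots,\lambda_{J-1}\ge0$ be such that every difference $\psi=F_v^{j+1}-F_v^j$ satisfies*

$$|\psi(r)|\le\lambda_j,\qquad|\psi(r)-\psi(r')|\le\lambda_j/\omega\qquad(r,r'\in[0,R]).\tag{3.2}$$

*Let $\mathcal G$ be a set of indices $j<J$ for which $\max_vF_v^j(b_{j+1})\ge\gamma\lambda_j$. Then*

$$\sum_j\lambda_j\le3M\omega^M\Big(\sum_{j\notin\mathcal G}\lambda_j+\max_vF_v^0(0)^+\Big).\tag{3.3}$$

**Proof.** Let $\mu_v^j=-dF_v^j$. This is a nonnegative measure without atoms. For $a\in[0,R]^M$ put

$$m_a(r)=\#\{v:a_v>r\},\qquad C_j(a)=\sum_{v=1}^M\int_0^{a_v}\omega^{M+1-m_a(r)}\,d\mu_v^j(r).$$

Call $a$ *feasible at time $j$* if $F_v^j(a_v)\le0$ for all $v$. Let $\Phi_j\ge0$ be the infimum of $C_j(a)$ over feasible $a$. Taking each $a_v$ as small as possible gives

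$$\Phi_0\le M\omega^M\max_vF_v^0(0)^+.\tag{3.4}$$

We use two observations.

(a) If $m_a\ge m$ on $[0,\max_va_v)$, then

$$C_{j+1}(a)\le C_j(a)+M\omega^{M-m}\lambda_j.$$

Indeed, on $[0,a_v)$ the integrand is a nondecreasing step function bounded by $\omega^{M+1-m}$. It is therefore a combination of indicators of intervals $[r,a_v)$ with nonnegative coefficients of sum at most $\omega^{M+1-m}$. By (3.2), the measure of each such interval changes by at most $\lambda_j/\omega$.

(b) Suppose that each $v$ satisfies $F_v^j(a_v)\le0$ or $a_v\ge b_{j+1}$. Let $a_v'$ be the least $r\ge a_v$ with $F_v^{j+1}(r)\le0$. Then $a'$ is feasible at time $j+1$. If $a_v'>a_v$, then $a_v<a_v'\le b_{j+1}$ and

$$\mu_v^{j+1}([a_v,a_v'))=F_v^{j+1}(a_v)\le\lambda_j.$$

Since $m_{a'}\ge m_a$, replacing $a$ by $a'$ does not increase the integrand. Hence, if $m_{a'}\ge m'$ on all the added intervals $[a_v,a_v')$, then

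$$\Phi_{j+1}\le C_{j+1}(a)+M\omega^{M+1-m'}\lambda_j.$$

Now let $a$ be any vector that is feasible at time $j$.

*Case 1: $j\notin\mathcal G$ or $\lambda_j=0$.* Apply (a) with $m=1$ and (b) with $m'=1$, and take the infimum over $a$. This gives

$$\Phi_{j+1}\le\Phi_j+2M\omega^M\lambda_j.\tag{3.5}$$

*Case 2: $j\in\mathcal G$ and $\lambda_j>0$.* Put $b=b_{j+1}$ and $m=m_a(b)$. Some $v$ has $F_v^j(b)\ge\gamma\lambda_j$. For this $v$ we have $a_v>b$ and $\mu_v^j([b,a_v))\ge\gamma\lambda_j$. In particular, $1\le m\le M$.

Define $\bar a_v=\min\{a_v,b\}$ for all $v$. Then $m_{\bar a}=m_a\ge m$ on $[0,b)$, while $m_a\le m$ on $[b,R]$. Thus

$$C_j(\bar a)\le C_j(a)-\omega^{M+1-m}\gamma\lambda_j=C_j(a)-3M\omega^{M-m}\lambda_j.$$

Apply (a) and (b) to $\bar a$. An interval added for the index $v$ lies in $[0,b)$. On it, the count includes the $m$ indices that were cut down to $b$, and also $v$, which is not one of them. So (b) applies with $m'=m+1$, and

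$$\Phi_{j+1}\le C_j(a)-M\omega^{M-m}\lambda_j\le C_j(a)-\lambda_j.$$

Therefore $\Phi_{j+1}\le\Phi_j-\lambda_j$.

Summing over $j$ and using (3.4), (3.5) and $\Phi_J\ge0$ gives (3.3). □

We now pass to general convex sets. Finite nets of directions are used for self-contracted curves in [17,20], and an induction on dimension in [18]. Here Lemma 3.3 takes the place of the monotone widths on which [16,17,20] rely.

A *$\rho$-path* consists of:

- points $x_0,\ldots,x_N\in\mathbb R^n$ and numbers $\ell_i\ge\|x_{i+1}-x_i\|$;
- compact convex sets $K_i\ni x_i$, any two of which are comparable under inclusion;
- a set $G\subset\{0,\ldots,N-1\}$ and, for each $i\in G$, a vector $u_i$ with

$$\|u_i\|\le1,\qquad u_i^T(x_i-z)\ge\rho\ell_i\quad\text{for all }z\in K_{i+1}.\tag{3.6}$$

The sets $K_i$ need not decrease with $i$. For $p\le q$ write

$$T(p,q)=\sum_{p\le i<q}\ell_i,\qquad E(p,q)=\sum_{p\le i<q,\ i\notin G}\ell_i,\qquad D(p,q)=\operatorname{dist}\Big(x_p,\bigcap_{i=p}^qK_i\Big).$$

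**Lemma 3.4.** *For every $\nu\in\{0,\ldots,n\}$ and $\rho\in(0,1]$ there are $\eta_\nu(\rho)\in(0,1]$ and $A_\nu(\rho)\ge1$ with the following property. If a $\rho$-path and a subspace $W$ of dimension $\nu$ satisfy*

$$\operatorname{dist}(x_{i+1}-x_i,W)\le\eta_\nu(\rho)\ell_i\quad\text{for all }i,\tag{3.7}$$

*then $T(0,N)\le A_\nu(\rho)\big(E(0,N)+D(0,N)\big)$.*

**Proof.** We use induction on $\nu$. For $\nu=0$ take $\eta_0=\rho/2$ and $A_0=1$. For $i\in G$, (3.6) with $z=x_{i+1}$ and (3.7) give $\rho\ell_i\le\rho\ell_i/2$. Hence $T=E$.

Let $\nu\ge1$, and put

$$\eta'=\tfrac12\eta_{\nu-1}(\rho/2),\qquad A'=A_{\nu-1}(\rho/2),\qquad B=\frac{3A'}\rho,\qquad\gamma=\frac1{16B}.$$

Choose a finite subset $\mathcal N$ of the ball $\{v\in W:\|v\|\le2\}$ such that every point of this ball is within $\eta'/(8\nu B)$ of $\mathcal N$. Its cardinality $M$ can be taken to depend only on $\nu$ and $\rho$. Set

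$$\omega=3M/\gamma,\qquad\eta_\nu(\rho)=\min\{\eta',1/\omega\}.$$

Let $P$ and $Q$ be the orthogonal projections onto $W$ and $W^\perp$. For $v\in\mathcal N$ and a nonempty compact set $K$, define

$$F_v(x,K)=\tfrac14\min_{z\in K}\big\{v^T(x-z)+2\|Q(x-z)\|\big\}.$$

This function is 1-Lipschitz in $x$, does not increase when $K$ grows, and is at most $\operatorname{dist}(x,K)$. Moreover,

$$\big|F_v(x',K)-F_v(x,K)-\tfrac14v^T(x'-x)\big|\le\tfrac12\|Q(x'-x)\|.\tag{3.8}$$

*Step 1: flat intervals.* Call $[p,q]$ *flat* if there is a unit vector $e\in W$ with $|u_i^Te|\le\eta'$ for all $i\in G\cap[p,q)$. We claim that a flat interval satisfies

$$T(p,q)\le A'\big(E(p,q)+D(p,q)\big).\tag{3.9}$$

Apply $\Gamma=I-(1-\eta')ee^T$ to its points and sets, and keep the numbers $\ell_i$. We have $\|\Gamma\|\le1$ and $\|\Gamma^{-1}u_i\|\le\sqrt2$. With the vectors $\frac12\Gamma^{-1}u_i$, the image is therefore a $(\rho/2)$-path. Its $i$th increment is within $2\eta'\ell_i=\eta_{\nu-1}(\rho/2)\ell_i$ of $W\cap e^\perp$. The induction hypothesis applies, and $\Gamma$ does not increase distances. This proves (3.9).

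*Step 2: blocks.* Starting from $p=0$, let $q$ be the least index for which $[p,q]$ is not flat. Call $[p,q]$ a *block*, and continue from $q$. This divides $[0,N]$ into blocks and a final flat interval $[p_*,N]$, which may be a single point.

In a block $[p,q]$ we have $q-1\in G$, and $[p',q-1]$ is flat for every $p'\in[p,q)$. By (3.6),

$$\rho\ell_{q-1}\le\operatorname{dist}(x_{q-1},K_q)\le T(p',q-1)+D(p',q).$$

Together with (3.9) and $D(p',q-1)\le D(p',q)$, this gives

$$T(p',q)\le B\big(E(p',q)+D(p',q)\big),\qquad p\le p'\le q.\tag{3.10}$$

*Step 3: separation by a net vector.* Call a block $[p,q]$ *regular* if $E(p,q)<\lambda/(2B)$, where $\lambda=T(p,q)$. In a regular block, choose $t\in[p,q]$ such that $K_t$ is the smallest of $K_p,\ldots,K_q$. We claim that

$$T(t,q)\le BE(p,q),\qquad\max_{v\in\mathcal N}F_v(x_p,K_t)\ge\gamma\lambda.\tag{3.11}$$

The first inequality is (3.10) with $p'=t$, because $D(t,q)=0$.

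With $p'=p$, (3.10) gives $\operatorname{dist}(x_p,K_t)>\lambda/(2B)$. So $t>p$, and there is a unit vector $w_0$ with $w_0^T(x_p-z)\ge\lambda/(2B)$ for all $z\in K_t$. For $i\in G\cap[p,q)$ and $z\in K_t\subset K_{i+1}$, (3.6) gives

$$u_i^T(x_p-z)\ge-\|x_p-x_i\|\ge-\lambda.$$

Since the block is not flat, the convex hull of the vectors $\pm Pu_i$, $i\in G\cap[p,q)$, contains the ball of radius $\eta'$ about $0$ in $W$. Choose $i_1,\ldots,i_\nu$ among these indices so that $Pu_{i_1},\ldots,Pu_{i_\nu}$ span a parallelepiped of maximal volume. By Cramer's rule, every $Pu_i$ has coordinates in $[-1,1]$ in this basis. Hence so does every point of that ball.

Consider the vectors

$$w=w_0+\sum_{l=1}^\nu\theta_lu_{i_l},\qquad0\le\theta_l\le\frac1{4\nu B}.$$

Each satisfies $\|w\|\le2$ and $w^T(x_p-z)\ge\lambda/(4B)$ for all $z\in K_t$. Their projections $Pw$ cover a closed ball of radius $\eta'/(8\nu B)$ in $W$, so one of them is a point $v\in\mathcal N$. For this $w$,

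$$v^T(x_p-z)+2\|Q(x_p-z)\|\ge w^T(x_p-z)\ge\frac\lambda{4B}\qquad(z\in K_t).$$

This proves (3.11).

*Step 4: summation.* Split each regular block at its index $t$, and leave the other blocks whole. Let $0=k_0<\cdots<k_J=p_*$ be the resulting division points, and put $\lambda_j=T(k_j,k_{j+1})$. Let $\mathcal G$ index the first parts $[p,t]$ of the regular blocks. By (3.11) and the definition of regularity,

$$\sum_{j\notin\mathcal G}\lambda_j\le2BE(0,N).$$

List the distinct sets of the path as $K^{(0)}\subset\cdots\subset K^{(R)}$, and define $b_j$ by $K_{k_j}=K^{(b_j)}$. Put $F_v^j(r)=F_v(x_{k_j},K^{(r)})$ for integer $r$, and interpolate linearly.

These functions are nonincreasing, and $F_v^j(b_j)\le0$. The first inequality in (3.2) follows from the Lipschitz property of $F_v$. The second follows from (3.8), because (3.7) gives $\|Q(x_{k_{j+1}}-x_{k_j})\|\le\lambda_j/\omega$. The condition on $\mathcal G$ follows from (3.11). Writing $E=E(0,N)$ and $D=D(0,N)$, Lemma 3.3 yields

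$$T(0,p_*)\le3M\omega^M(2BE+D).$$

Finally, $D(p_*,N)\le D+T(0,p_*)$, so (3.9) gives $T(p_*,N)\le A'(E+D+T(0,p_*))$. The lemma follows with $A_\nu(\rho)=13A'BM\omega^M$. □

We can now prove the main theorem. It uses only the convexity of the sublevel sets.

**Theorem 3.1.** *For every $n\ge1$ and $\rho\in(0,1]$ there is $A=A(n,\rho)\ge1$ with the following property. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, with closed convex sublevel sets and a nonempty set $S$ of minimizers. Then there is $V:\mathbb R^n\to\mathbb R$ such that*

$$|V(x)-V(y)|\le A\|x-y\|\quad\text{for all }x,y,\tag{3.12}$$

$$V(y)\le V(x)-\|x-y\|\quad\text{for every }\rho\text{-step }(x,y),\tag{3.13}$$

$$\operatorname{dist}(x,S)\le V(x)\le A\operatorname{dist}(x,S)\quad\text{for all }x.\tag{3.14}$$

**Proof.** Let $A=A_n(\rho)$. Consider any points $x=x_0,x_1,\ldots,x_N$ and any set $G$ of indices at which $(x_i,x_{i+1})$ is a $\rho$-step. Let $x^*$ be the projection of $x$ onto $S$, and put

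$$\ell_i=\|x_{i+1}-x_i\|,\qquad K_i=\operatorname{conv}\big(\{x^*\}\cup\{x_j:f(x_j)\le f(x_i)\}\big).$$

These sets are pairwise comparable, and $f\le f(x_i)$ on $K_i$. For $i\in G$, (3.1) gives $\operatorname{dist}(x_i,K_{i+1})\ge\rho\ell_i$. Hence (3.6) holds with the unit vector pointing to $x_i$ from its projection onto $K_{i+1}$, or with $u_i=0$ if $\ell_i=0$. Condition (3.7) is trivial for $W=\mathbb R^n$, so Lemma 3.4 gives

$$\sum_{i\in G}\ell_i-A\sum_{i\notin G}\ell_i\le A\operatorname{dist}(x,S).\tag{3.15}$$

As in Rockafellar's construction of a potential from cyclic monotonicity [22], define $V(x)$ as the supremum of the left side over all $N\ge0$, all $x_1,\ldots,x_N$ and all admissible $G$. Then $0\le V(x)\le A\operatorname{dist}(x,S)$.

Placing $x$ in front of a sequence that starts at $y$ shows that $V(x)\ge V(y)-A\|x-y\|$. This gives (3.12). If $(x,y)$ is a $\rho$-step, the new index may be included in $G$, which gives (3.13). Finally, $(x,x^*)$ is a $\rho$-step, so $V(x)\ge\|x-x^*\|$. □

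The next result shows that a strong form of the KL property holds for all functions in Assumption 3.1(i), once an arbitrarily small rotation of the gradient is allowed.

**Corollary 3.1.** *Let Assumption 3.1(i) hold, and let $0<\varepsilon<\pi/2$. There is a Lipschitz function $V\ge0$, vanishing exactly on $S$, such that for almost every $x\notin S$,*

$$1\le\|\nabla V(x)\|\le A(n,\sin\varepsilon),\qquad\angle\big(\nabla V(x),g(x)\big)\le\varepsilon.$$

**Proof.** Take $\rho=\sin\varepsilon$ in Theorem 3.1. By Rademacher's theorem, $V$ is differentiable almost everywhere. Let $x\notin S$ be such a point, and let $u$ be a unit vector at an angle less than $\pi/2-\varepsilon$ from $g(x)$. Then $g(x)^Tu>\rho\|g(x)\|$. By Lemma 3.2, $(x,x-tu)$ is a $\rho$-step for small $t>0$, so (3.13) gives $\nabla V(x)^Tu\ge1$. As this holds for all such $u$, we have $\|\nabla V(x)\|\ge1$, and the angle between $\nabla V(x)$ and $g(x)$ is at most $\varepsilon$. The upper bound follows from (3.12). □

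**Theorem 3.2.** *Let Assumption 3.1(i) hold, let $\{x_k\}$ be generated by Algorithm 1, and put $A=A(n,\delta c/c_1)$. For every $N$,*

$$\operatorname{dist}(x_N,S)+\sum_{k<N}\alpha_k\|d_k\|\le A\Big(\operatorname{dist}(x_0,S)+\sum_{k<N}\|e_k\|\Big).\tag{3.16}$$

*If $\sum\|e_k\|<\infty$, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a minimizer.*

**Proof.** Lemma 3.2 and Theorem 3.1 give

$$V(x_{k+1})\le V(x_k)-\alpha_k\|d_k\|+A\|e_k\|.$$

Summation and (3.14) yield (3.16). If the perturbations are summable, so are the steps. Then $x_k$ and $x_k+\alpha_kd_k$ have a common limit $\bar x$. By (1.4) and (1.5),

$$(1-\sigma)c\|g_k\|\le c_1\|g(x_k+\alpha_kd_k)-g_k\|\to0.$$

Hence $g(\bar x)=0$. □

For Algorithm 2 we group the iterations into time windows, a standard device in stochastic approximation (see [11,13]). Put $\tau=c/(30c_1^2L)$.

**Lemma 3.5.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 2. Let $p_0<p_1<\cdots$ satisfy $\sum_{p_j\le k<p_{j+1}}\alpha_k\le\tau$, and put*

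$$w_j=\max_{p_j<r\le p_{j+1}}\Big\|\sum_{k=p_j}^{r-1}\alpha_k\xi_k\Big\|,\qquad\Delta_j=\max_{p_j\le r\le p_{j+1}}\|x_r-x_{p_j}\|.$$

*There is $\hat A$, depending only on $n$, $c$ and $c_1$, such that*

$$\sum_j\Delta_j+\sum_{k\ge p_0}\alpha_k\|g_k\|\le\hat A\Big(\operatorname{dist}(x_{p_0},S)+\sum_jw_j\Big).\tag{3.17}$$

*If $\sum w_j<\infty$ and $\sum\alpha_k=\infty$, then $x_k$ converges to a minimizer.*

**Proof.** Take $V$ and $A$ from Theorem 3.1 with $\rho=c/(6c_1)$. Fix a window $[p,q]=[p_j,p_{j+1}]$ and drop the index $j$. Let $t=\sum_{p\le k<q}\alpha_k$ and $h=t\|g_p\|$. From (2.3), $\Delta\le c_1t(\|g_p\|+L\Delta)+w$. Since $c_1Lt\le1/30$, we obtain

$$\Delta\le2(c_1h+w),\qquad\sum_{p\le k<q}\alpha_k\|g_k\|\le h+\tau L\Delta.\tag{3.18}$$

*Case 1: $w<ch/4$.* Then $g_p\ne0$ and $\Delta\le3c_1h$. Writing $d_k=-H_kg_k$ as in Lemma 3.1(ii), we get $g_p^Td_k\le-c\|g_p\|^2+c_1L\Delta\|g_p\|$. Therefore

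$$\begin{aligned}f(x_q)-f(x_p)&\le g_p^T(x_q-x_p)+\tfrac L2\Delta^2\\&\le h\|g_p\|\Big(-c+3c_1^2Lt+\tfrac c4+\tfrac92c_1^2Lt\Big)\le-\tfrac c2h\|g_p\|.\end{aligned}$$

As $ch/2\ge\rho\Delta$, Lemma 3.2 shows that $(x_p,x_q)$ is a $\rho$-step. Convexity also gives $\|x_q-x_p\|\ge ch/2$. Thus $V(x_q)\le V(x_p)-ch/2$.

*Case 2: $w\ge ch/4$.* Then $\Delta\le10(c_1/c)w$ and $ch/2\le2w$. By (3.12),

$$V(x_q)\le V(x_p)-\frac{ch}2+\frac{12Ac_1}cw.\tag{3.19}$$

So (3.19) holds in both cases. Summing it and using (3.14) and (3.18) gives (3.17). If the right side of (3.17) is finite, then $\{x_k\}$ is a Cauchy sequence. If also $\sum\alpha_k=\infty$, the finiteness of $\sum\alpha_k\|g_k\|$ forces the gradient at the limit to vanish. □

**Theorem 3.3.** *Let Assumption 3.1 hold. Let $x_{k+1}=x_k+\alpha_kd_k$, where $0<\alpha_k\le\tau$, $\sum\alpha_k=\infty$, and $d_k$ satisfies (1.5) with an arbitrary vector $\tilde g_k$ in place of $g_k$. Then*

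$$\sum_k\|s_k\|\le\hat A\Big(\operatorname{dist}(x_0,S)+c_1\sum_k\alpha_k\|\tilde g_k-g_k\|\Big).$$

*If the right side is finite, then $x_k$ converges to a minimizer. In particular, this applies to the conjugate gradient directions (2.1) computed from inexact gradients.*

**Proof.** Write $d_k=-H_k\tilde g_k$ by Lemma 3.1(ii). The iteration has the form (2.3) with direction $-H_kg_k$, which satisfies (1.5), and with $\xi_k=-H_k(\tilde g_k-g_k)$. Apply Lemma 3.5 with $p_j=j$. □

For random errors, let $\{\mathcal F_k\}$ be a filtration for which $x_k$ and $d_k$ are $\mathcal F_k$-measurable. Suppose that, for some constant $C$,

$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le C(1+\|g_k\|^2).\tag{3.20}$$

We use the following special case of [8, Proposition 3]. If $f$ is bounded below with Lipschitz gradient, (1.5), (2.3) and (3.20) hold, and the steplengths are deterministic with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $g_k\to0$ almost surely.

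**Theorem 3.4.** *Let $\{\alpha_k\}$ be a deterministic, positive, nonincreasing sequence with $\sum\alpha_k=\infty$. The following are equivalent.*

*(i) $\sum\alpha_k^{3/2}<\infty$.*

*(ii) For every $n$, every $f$ satisfying Assumption 3.1, all $0<c\le c_1$, and every run of Algorithm 2 satisfying (3.20), the iterates converge almost surely to a minimizer.*

*When these hold, every such run also satisfies $\sum\alpha_k\|g_k\|<\infty$ almost surely.*

**Proof.** Assume (i), and choose $p_0$ with $\alpha_{p_0}\le\tau/2$. Choose successive windows as long as Lemma 3.5 permits. The steplengths in each window then have sum in $(\tau/2,\tau]$.

Let $\bar\xi_k=\xi_k$ if $\|g_k\|\le1$, and $\bar\xi_k=0$ otherwise. Define $\bar w_j$ from $\bar\xi_k$ as in Lemma 3.5. By Doob's inequality and (3.20),

$$\mathbb E\bar w_j^2\le8C\sum_{p_j\le k<p_{j+1}}\alpha_k^2\le8C\tau\alpha_{p_j}.$$

For $j\ge1$, monotonicity gives

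$$\alpha_{p_j}^{1/2}\le\frac2\tau\sum_{p_{j-1}\le k<p_j}\alpha_k^{3/2}.$$

Hence $\sum\mathbb E\bar w_j<\infty$, and $\sum\bar w_j<\infty$ almost surely. By the quoted result, almost surely $w_j=\bar w_j$ for all large $j$. Lemma 3.5 now gives (ii) and the last assertion.

If (i) fails, Example 4.1 below shows that (ii) fails. □

Theorem 3.1 also applies without differentiability. The next result treats the descent conditions of [10] with errors in both inequalities, so that the function values may increase.

**Theorem 3.5.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with $S\ne\emptyset$. Let $a,b>0$, and let $\varepsilon_k\ge0$ satisfy $\sum\varepsilon_k<\infty$. Suppose that, for all $k$,*

$$f(x_{k+1})\le f(x_k)-a\big(\|s_k\|^2-\varepsilon_k^2\big),\qquad\operatorname{dist}\big(0,\partial f(x_{k+1})\big)\le b\big(\|s_k\|+\varepsilon_k\big).$$

*Then $\sum\|s_k\|<\infty$, and $x_k$ converges to a minimizer.*

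**Proof.** Take $V$ and $A$ from Theorem 3.1 with $\rho=\min\{1,a/(8b)\}$. Call $k\ge1$ *trailing* if $\varepsilon_k\le\|s_k\|\le\|s_{k-1}\|/2$. Divide $\{0,\ldots,N-1\}$ into groups $[p,q)$, each consisting of an index $p$ that is not trailing and the trailing indices that follow it. The steps of a group have total length at most $2\|s_p\|$, and $f(x_q)\le f(x_{p+1})$. The first group increases $V$ by at most $2A\|s_0\|$. Now let $p\ge1$.

*Case 1: $\|s_p\|\le2(\varepsilon_p+\varepsilon_{p-1})$.* The group increases $V$ by at most $4A(\varepsilon_p+\varepsilon_{p-1})$.

*Case 2: $\|s_p\|>2(\varepsilon_p+\varepsilon_{p-1})$.* Since $p$ is not trailing, $\|s_{p-1}\|<2\|s_p\|$. So $f$ has a subgradient at $x_p$ of norm at most $3b\|s_p\|$. Also $f(x_p)-f(x_q)\ge\frac34a\|s_p\|^2$. Every $z$ with $f(z)\le f(x_q)$ therefore satisfies $\|x_p-z\|\ge a\|s_p\|/(4b)$. Thus $(x_p,x_q)$ is a $\rho$-step, and the group decreases $V$ by at least $a\|s_p\|/(4b)$.

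As $V\ge0$, the sum of $\|s_p\|$ over all groups is bounded independently of $N$. Hence $\sum\|s_k\|<\infty$. The limit is a minimizer because $\partial f$ has a closed graph. □

## 4. Examples

The examples in this section are analytic; no numerical experiments are reported. Points of $\mathbb R^2$ are written $(y,z)$.

**Example 4.1** (the error conditions are sharp). Let $f(y,z)=y^2/2$ and $x_0=0$. In Algorithm 1, perturbations $e_k=(0,\varepsilon_k)$ with $\varepsilon_k\ge0$ and $\sum\varepsilon_k=\infty$ drive the iterates to infinity. So the summability in Theorem 3.2 cannot be replaced by a weaker condition on the norms $\|e_k\|$.

For Algorithm 2, let $\alpha_k$ be nonincreasing with $\sum\alpha_k^{3/2}=\infty$. Fix any $\varepsilon>0$, and take

$$d_k=(-y_k,\ \varepsilon|y_k|),\qquad\xi_k=(\zeta_k,0),$$

where the $\zeta_k$ are independent standard normal variables. Then (3.20) holds, and (1.5) holds with $c=1$ and $c_1=\sqrt{1+\varepsilon^2}$. The iteration is

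$$y_{k+1}=(1-\alpha_k)y_k+\alpha_k\zeta_k,\qquad z_{k+1}=z_k+\varepsilon\alpha_k|y_k|.$$

The variable $y_k$ is centered normal, and its variance satisfies $v_{k+1}=(1-\alpha_k)^2v_k+\alpha_k^2$. Put $\theta=\min\{1/2,\alpha_0\}$. Then $v_1=\alpha_0^2\ge\theta\alpha_1$. If $v_k\ge\theta\alpha_k$, then

$$v_{k+1}\ge\theta\alpha_k+(1-2\theta)\alpha_k^2\ge\theta\alpha_{k+1}.$$

Thus $|y_k|\ge\sqrt{\theta\alpha_k}\,|Z_k|$ for $k\ge1$, where $Z_k=y_k/\sqrt{v_k}$ is standard normal.

Suppose that, for some $R<\infty$, the event $\Omega_R=\{\sum_{k\ge1}\alpha_k^{3/2}|Z_k|\le R\}$ has probability $p>0$. Since $\mathbb P(|Z_k|\le p/2)\le p/2$, we have $\mathbb E[|Z_k|\mathbf 1_{\Omega_R}]\ge p^2/4$. This gives $R\ge(p^2/4)\sum_{k\ge1}\alpha_k^{3/2}=\infty$, a contradiction. Hence $z_k\to\infty$ almost surely, which completes the proof of Theorem 3.4.

In particular, divergence occurs for $\alpha_k=(k+1)^{-a}$ with $1/2<a\le2/3$, although $\sum\alpha_k^2<\infty$ and the angle between $d_k$ and $-g_k$ is arbitrarily small.

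**Example 4.2** ($V$ cannot be a function of $f$). Let $f(y,z)=y^2+z^4$, which is convex and satisfies the KL inequality. Suppose that $V=\varphi\circ f$ satisfies (3.14). The points $(t^2,0)$ and $(0,t)$ have the same value of $f$, so

$$t\le V(0,t)=V(t^2,0)\le At^2.$$

This is impossible for small $t>0$. Thus Theorem 3.1 cannot be obtained by reparametrizing the objective, even for a polynomial.

**Example 4.3** (dependence on the dimension). Nonempty closed convex sets $C_1\supset\cdots\supset C_N$ are sublevel sets of $f(x)=-\#\{i:x\in C_i\}$, and successive exact projections onto them are 1-steps. By [19], the total length of such projections can exceed $\operatorname{dist}(x_0,C_N)$ by a factor exponential in $n$. So the best constant in Theorem 3.1 grows at least exponentially with $n$.

## 5. Conclusions

For a differentiable convex function on $\mathbb R^n$ with a minimizer, all Armijo steps along directions with the sufficient descent and trust region properties, with given constants, decrease a single Lipschitz function by at least their own length. Consequently these methods, including the conjugate gradient method of [3], converge under summable perturbations when the WWP line search is used. For Lipschitz gradients, martingale noise and nonincreasing steplengths with divergent sum, $\sum\alpha_k^{3/2}<\infty$ is the exact condition for convergence of the whole class.

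Two limitations remain. First, each stage of the induction in Lemma 3.4 costs an exponential, so our bound on $A(n,\rho)$ is of tower type in $n$. Its true order is not determined here. Second, Theorem 3.4 requires the conditional mean of the direction to satisfy (1.5). It does not cover formula (2.1) computed from gradients with nonvanishing noise, because that formula is nonlinear in the gradient and can introduce a bias.
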